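# Sure screening under Huber contamination: exact breakdown points and a sharp signal boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how robust model-free feature screening can be when a fraction $\epsilon$ of the observations comes from an arbitrary distribution. For i.i.d. continuous predictors and an arbitrary regression on a fixed number of them, we find the exact breakdown point of each active predictor. It is $1-1/\Lambda$ when the predictor distribution is known, where $\log\Lambda$ is a maximal leakage. It is $1-1/\Gamma$ for procedures based on ranks, where $\Gamma$ is a symmetric analogue of $\Lambda$. Both are attained by a trimmed quantile correlation screening procedure that knows neither $\epsilon$ nor the regression. In linear models with normal predictors the first breakdown point equals one, however weak the signal. For transformation models of fixed sparsity with independent standard normal predictors and errors, the weakest coefficient that can be retained among $d$ of $p$ predictors is asymptotically

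$$\frac{\epsilon}{1-\epsilon}\cdot\frac{\sqrt\pi}{2\sqrt{\log\min(d,\,n/\log p)}},$$

provided that $n^c\le d\le n$, $d=o(p)$ and $\log p\le n^{1-c}$ for some $c>0$. This boundary is attained in time linear in $p$.

*AMS subject classifications:* 62G35, 62G08, 62H20

*Keywords:* Breakdown point; Huber contamination; Maximal leakage; Quantile correlation; Sure screening

## 1. Introduction

When the number $p$ of predictors far exceeds the sample size $n$, an analysis often starts by screening the predictors down to a list of moderate size $d$. Fan and Lv [8] required this list to contain every active predictor with probability tending to one. Their procedure uses Pearson correlation and is sensitive to outliers and nonlinearity. Ma and Zhang [18] addressed both problems with screening based on quantile correlation (QC-SIS). They also argued that it pays to use the values of the predictors, and not only their ranks. Their work raises two questions. How much contamination can any model-free screening procedure tolerate? How much of this tolerance is lost by passing to ranks?

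Three lines of research bear on these questions. (i) *Robust marginal utilities.* Besides QC-SIS, these include rank correlation screening [17], the procedure of Zhu et al. [19], and divergence methods [10]. Sure screening theorems of this kind assume that active predictors have large utility under the sampling distribution, and contamination can destroy this property. (ii) *Minimax theory under contamination.* In the model of Huber [12], two distributions within total variation distance $\epsilon/(1-\epsilon)$ cannot be distinguished [3]. Regression coefficients can therefore be estimated only to an accuracy of order $\epsilon$ [9], and much smaller ones cannot be selected exactly. (iii) *List-decodable learning.* A list of estimates can remain useful when most observations are outliers [2,14]. Closest to our work, Chen et al. [5] showed that a long enough list can approximate a normal mean to any accuracy. That result concerns a parametric estimation problem.

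In this paper, we answer both questions for i.i.d. continuous predictors and an arbitrary regression on a fixed number of them. Outliers can imitate a signal in inactive predictors, and they can hide the signal of an active one. We show that imitation can always be defeated, so that hiding alone determines the breakdown point. The tool is a trimmed quantile correlation screening procedure (TQC-SIS), whose guarantees also cover several dependent designs.

For a single normal predictor with small correlation $\rho$ with a normal response, every rule that thresholds a marginal utility has failed by $\epsilon\approx\rho/\pi$. The best rank procedure fails at $\epsilon\approx\rho$. When the predictor distribution is known, TQC-SIS succeeds for every $\epsilon<1$. In sparse transformation models it even retains coefficients that tend to zero, and we determine how fast they may do so.

Section 2 describes the procedure and states the results. Section 3 evaluates the breakdown points in examples, and Section 4 discusses limitations. All theorems are proved in the Appendix.

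## 2. Method

### 2.1. Some preliminaries

Let $P$ be the distribution of a response $Y$ and predictors $X=(X_1,\ldots,X_p)^\top$. Let $\mathcal A$ index the active predictors, on which the conditional distribution of $Y$ depends. We observe $n$ independent draws from

$$R=(1-\epsilon)P+\epsilon Q,\qquad 0<\epsilon<1,\tag{1}$$

where $Q$ is an arbitrary distribution of $(X,Y)$ that may change with $n$. Draws from $P$ are called *clean*. A distribution $R$ has the form (1) exactly when $R\ge(1-\epsilon)P$. A procedure has *size* $d$ if its output $\hat{\mathcal A}$ always has at most $d$ elements.

Let $U$ be uniform on $(0,1)$ and let $Z$ be a random vector. A *cover* of $(U,Z)$ is a probability density $\varphi$ on $(0,1)$ together with a function $\psi\ge0$ such that

$$P(U\in I,\,Z\in C)\le\int_I\varphi(u)\,du\cdot \mathrm E\{\psi(Z)\mathbf 1(Z\in C)\}$$

for all Borel sets $I$ and $C$. Define

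$$\Gamma=\inf_{\text{covers}}\mathrm E\psi(Z),\qquad \Lambda=\inf_{\text{covers with }\varphi\equiv1}\mathrm E\psi(Z).\tag{2}$$

Then $1\le\Gamma\le\Lambda\le\infty$. For $\varphi\equiv1$, the smallest admissible $\psi(Z)$ is the peak height of the conditional density of $U$ given $Z$. Hence

$$\Lambda=\mathrm E\sup_I\frac{P(U\in I\mid Z)}{|I|},\tag{3}$$

where $I$ ranges over intervals with rational endpoints. Both quantities are known in information theory: $\log\Lambda$ is the maximal leakage from $U$ to $Z$ [13], and $\log\Gamma$ is the order-$\infty$ case of a dependence measure in [15].

We take $U$ to be a quantile transform of $X_k$ and $Z=(X_B,Y)$, where $k\notin B$. Suppose that the predictors are independent, $B=\mathcal A\setminus\{k\}$, and $Y$ has conditional density or mass function $f(y\mid x)$. Bayes' formula then gives

$$\Lambda=\mathrm E\int\operatorname*{ess\,sup}_{x_k}f(y\mid x_k,X_B)\,dy.\tag{4}$$

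### 2.2. A new screening procedure

The tuning parameters are positive integers $d,r,H,m,t$ and a number $\eta\in(0,1/4]$.

**Coding the data.** The first $H$ observations form a pilot sample. For each of the $p+1$ variables, its pilot values cut the line into at most $H+1$ right-closed intervals. The other observations are grouped into blocks of $t$.

In a block, the *label* $\xi_j$ records the intervals containing the $t$ values of $X_j$, and $\xi_0$ does the same for $Y$. Each label has at most $G=(H+1)^t$ values. Each predictor also receives a *score* $V_j\in\{1,\ldots,m\}$, in one of two ways.

- *Quantile version.* Take $t=1$ and $V_j=\lceil mU_j\rceil$. Here $U_j\in(0,1]$ is a known function of $X$ that is uniform under $P$, such as $F_j(X_j)$ for the distribution function $F_j$ of $X_j$. Knowledge of the design is assumed, as in [1].
- *Rank version.* Take $m=t!$, and let $V_j$ be the ordering of the $t$ values of $X_j$, with ties broken by position. This version uses only the ranks within each variable.

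An *item* is a tuple $a=(k,B,z,v)$, where $k\notin B$, $|B|<r$, $z$ is a value of $(\xi_B,\xi_0)$, and $v$ is a score. We say that $a$ belongs to predictor $k$. There are at most $N=p^rG^rm$ items. For each block put

$$S_a=\mathbf 1\{(\xi_B,\xi_0)=z\}\,\{m\mathbf 1(V_k=v)-1\}.$$

Recall the quantile covariance $\mathrm{qcov}_\tau(Y,W)=\mathrm{cov}\{\mathbf 1(Y>y_\tau),W\}$ of Li et al. [16], where $y_\tau$ is the $\tau$th quantile of $Y$. For $t=1$ and $B=\emptyset$, the clean mean of $S_a$ is a difference of two quantile covariances with $W=m\mathbf 1(V_k=v)$.

**Elimination.** Put $J=\lfloor2(1+\log N)/\eta\rfloor+1$, and form $J$ batches of $n_0=\lfloor(n-H)/(tJ)\rfloor$ blocks. All items start *live*, unless a smaller starting set is specified. Repeat the following round.

1. Let $N_k$ count the live items of predictor $k$. If at most $d$ of the $N_k$ are positive, output $\hat{\mathcal A}=\{k:N_k>0\}$ and stop.
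2. Solve $\sum_kN_k/(\lambda+N_k)=d$ for $\lambda>0$. Give each live item of predictor $k$ the weight $\omega_a=1/\{d(\lambda+N_k)\}$.
3. Take a fresh batch. For each block $i$ compute the *load* $T_i=\sum_a\omega_aS_{ai}$. For each live item compute
$$\hat w_a=\frac1{n_0}\sum_{i=1}^{n_0}S_{ai}\,\mathbf 1(T_i\le\eta).$$
4. Eliminate the items with $\hat w_a\le2\eta$.

The weights sum to one, and no predictor carries more than $1/d$ of them. As a result, clean blocks rarely have a large load. An outlier that supports many live items at once has a large load and is trimmed.

The trimming is a form of the filtering idea in [6], and elimination on fresh batches is familiar from adaptive sensing [11]. Given the scores, and apart from one scalar equation per round, the cost is $O(nN)$ for fixed $r$. This is linear in $p$ when $r=1$.

### 2.3. Theoretical properties

The basic guarantee needs one condition on the design and none on the response.

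**(C1)** In a clean block, each $V_j$ is uniform. There is $\kappa\ge1$ such that, for all $D\subset\{1,\ldots,p\}$ and all nonnegative functions $f_j$,

$$\mathrm E\Big\{\prod_{j\in D}f_j(V_j)\,\Big|\,\text{predictors outside }D\Big\}\le\prod_{j\in D}\{\mathrm Ef_j^\kappa(V_j)\}^{1/\kappa}.$$

For $r=1$, only $D=\{1,\ldots,p\}$ is required.

**Lemma 1.** *The quantile version satisfies (C1) in the following designs.*

*(a) The predictors are independent and continuous, $U_j=F_j(X_j)$, and $\kappa=1$.*

*(b) $X\sim N(0,\Omega^{-1})$, $U_j=\Phi\{(\Omega X)_j/\Omega_{jj}^{1/2}\}$, and $\kappa$ bounds the eigenvalues of the matrix $(\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}})$.*

*(c) $X$ is a Markov random field with positive density on a $\kappa$-colorable graph, and $U_j$ is the conditional distribution function of $X_j$ given the other predictors, evaluated at $X_j$.*

*(d) $r=1$, $X$ has continuous margins and a normal copula whose correlation matrix has eigenvalues at most $\kappa$, and $U_j=F_j(X_j)$. The correlation matrix need not be known.*

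*The rank version satisfies (C1) in designs (a) and (d).*

Given the pilot sample, define for a clean block

$$\Lambda_{k,B}=\sum_z\max_vP\{(\xi_B,\xi_0)=z\mid V_k=v\}.$$

**Theorem 1.** *Let $n_0\ge1$. TQC-SIS always stops after using at most $J$ batches, and it has size $d$. Suppose that (C1) holds and*

$$d\ge36\kappa r^2m\eta^{-2}\log(Gm/\eta).\tag{5}$$

*If the items with indices $(k,B)$ start live and*

$$(1-\epsilon)^t\Lambda_{k,B}\ge1+5G^r\eta,\tag{6}$$

*then, conditionally on the pilot sample and for every $Q$,*

$$\Pr(k\notin\hat{\mathcal A})\le J\exp(-n_0\eta^2/m).$$

From now on we take $\eta=G^{-r-1}$. The next two theorems use (C2) for their positive parts and (C3) for their converses.

**(C2)** The numbers $r$, $\kappa$ and $\epsilon$ are fixed, $d\to\infty$, and $\log p\le n^{1-c}$ for some $c\in(0,1)$. Moreover, $k\notin B$, $|B|<r$, and the clean distribution of $(U_k,X_B,Y)$ does not depend on $n$.

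**(C3)** The predictors are i.i.d. with continuous distribution function $F$. Moreover, $|\mathcal A|=s$, $k\in\mathcal A$, $B=\mathcal A\setminus\{k\}$ and $U_k=F(X_k)$.

In both cases, $\Lambda$ and $\Gamma$ refer to $U=U_k$ and $Z=(X_B,Y)$. For $j\notin B$, let $P^{(j)}$ be the clean distribution after exchanging predictors $k$ and $j$. These distributions differ only in the position of one active predictor.

**Theorem 2 (Known design).**

*(i) Assume (C2) and one of the designs (a)–(d). Use the quantile version with $m=H=\lceil\log\min(n,d)\rceil$. If $\epsilon<1-1/\Lambda$, then $\sup_Q\Pr(k\notin\hat{\mathcal A})\to0$.*

*(ii) Assume (C3) and $\epsilon\ge1-1/\Lambda$. For every $n$ and every procedure of size $d$, there are $j\notin B$ and a contamination of $P^{(j)}$ under which*

$$\Pr(j\in\hat{\mathcal A})\le d/(p-s+1).\tag{7}$$

**Theorem 3 (Ranks).**

*(i) Assume (C2) and design (a) or (d). Use the rank version with $t=H=\lceil\{\log\log\min(n,d)\}^{1/2}\rceil$. If $\epsilon<1-1/\Gamma$, then $\sup_Q\Pr(k\notin\hat{\mathcal A})\to0$.*

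*(ii) Assume (C3) and $\epsilon>1-1/\Gamma$. The conclusion of Theorem 2(ii) holds for every procedure that uses only the ranks within each variable. It holds for every procedure if the clean active predictor may also undergo an unknown increasing transformation.*

Consider a fixed regression satisfying (C3), with $r=s$, $d\to\infty$, $d=o(p)$ and $\log p\le n^{1-c}$. The two parts of each theorem then match. The exact breakdown point of predictor $k$ is $1-1/\Lambda$ with known margins and $1-1/\Gamma$ with unknown margins. The positive parts require no sparsity, and $d$ may grow arbitrarily slowly.

Marginal screening can fail much earlier. Call a rule *marginal* if it decides on each $j$ by applying one common test to the sample of $(X_j,Y)$. Thresholding any marginal utility at a nonrandom level is such a rule.

**Proposition 1.** *Assume (C3). Let $\Delta$ be the total variation distance between the distribution of $(X_k,Y)$ and the product of its margins. If $\epsilon\ge\Delta/(1+\Delta)$, there is a $Q$ under which every marginal rule retains each inactive predictor with the same probability as predictor $k$.*

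Finally, we let the signal tend to zero in the transformation model

$$Y=h(\beta^\top X+e),\tag{8}$$

where $h$ is unknown and strictly increasing.

**(C4)** The vector $\beta$ has at most $s$ nonzero entries, each bounded in absolute value by $C_0$. The error $e$ is independent of $X$ and has a positive, continuous, unimodal density $f$. The predictors are i.i.d. with a known symmetric distribution $F$, whose density satisfies

$$F'(x)\ge c\,\frac{1-F(x)}{1+x}>0\qquad(x\ge0).\tag{9}$$

Here $s,C_0,f,F,\epsilon$ and $c\in(0,1)$ are fixed, while $n^c\le d\le n$, $p/d\to\infty$ and $\log p\le n^{1-c}$.

Normal, logistic and Student distributions satisfy (9). Put

$$n_*=\min\Big(d,\frac n{\log p}\Big),\qquad q(x)=F^{-1}\Big(1-\frac1x\Big),\qquad b(x)=\frac{\epsilon}{2(1-\epsilon)\|f\|_\infty\,q(x)}.$$

For $\delta\in(0,1)$, *two-stage TQC-SIS* uses the quantile version with $H=\lceil\log n\rceil$ and $m=\lceil n_*^{1-\delta/2}\rceil$. It first runs with $r=1$ on half of the data and obtains a list $\mathcal S$. It then runs with $r=s$ on the other half, starting only from items with $B\subset\mathcal S$. Its cost is linear in $p$ and polynomial in $n$, and it does not use $\epsilon$, $f$ or $h$.

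**Theorem 4 (Signal boundary).** *Assume (C4), and fix $\delta\in(0,1)$.*

*(i) With probability tending to one, uniformly in $\beta$, $h$ and $Q$, two-stage TQC-SIS retains every $k$ with $|\beta_k|\ge(1+\delta)\,b(n_*^{1-\delta})$.*

*(ii) Suppose that $0<|\beta_k|\le(1-\delta)\,b(n_*^{1+\delta})$, and let $B=\mathcal A\setminus\{k\}$. For every sequence of procedures of size $d$, there are $j\notin B$ and contaminations of $P^{(j)}$ under which $\Pr(j\in\hat{\mathcal A})\to0$.*

For standard normal predictors, $q(x)\sim\sqrt{2\log x}$. Since $\delta$ is arbitrary, the boundary is then sharp including its constant, and standard normal errors give the formula in the abstract. For Student predictors with $\nu$ degrees of freedom, the boundary is $n_*^{-1/\nu+o(1)}$. Polynomially small coefficients thus survive any fixed fraction of outliers.

Exact selection is impossible at these levels. When $\beta_k\to0$, the total variation distance between any two of the $P^{(j)}$ tends to zero, so contamination can make them identical.

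## 3. Examples

The following examples are analytical.

**Example 1 (Normal regression).** Let the predictors be i.i.d. standard normal with $\mathcal A=\{1\}$. Let $(X_1,Y)$ have the standard bivariate normal density $\phi_\rho$, where $0<\rho<1$. The integrand in (4) is a positive constant, so $\Lambda=\infty$.

The inequality $2xy\le x^2+y^2$ gives

$$\phi_\rho(x,y)\le\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{x^2+y^2}{2(1+\rho)}\Big\}.$$

The right side is a product of total mass $\sqrt{(1+\rho)/(1-\rho)}$. Conversely, suppose that $g_1(x)g_2(y)\ge\phi_\rho(x,y)$ almost everywhere. For almost every $u$, the Cauchy–Schwarz inequality gives

$$\int g_1\int g_2\ge\Big\{\int\sqrt{\phi_\rho(x,x+u)}\,dx\Big\}^2.$$

Letting $u\to0$ gives the same mass, which therefore equals $\Gamma$. Also, $\Delta\sim\rho(\mathrm E|X_1|)^2/2=\rho/\pi$ as $\rho\to0$.

| Procedures | Breakdown point | As $\rho\to0$ |
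|---|---|---|
| Marginal rules | at most $\Delta/(1+\Delta)$ | at most $\{1+o(1)\}\rho/\pi$ |
| Rank procedures | $1-\sqrt{(1-\rho)/(1+\rho)}$ | $\{1+o(1)\}\rho$ |
| Known margins | $1$ | $1$ |

The last row is attained using only the ranks of the response. This gives a precise form to the suggestion in [18] that predictor values matter, provided that their distribution is known.

**Example 2 (Unbounded regression functions).** Let the predictors be i.i.d. with a positive density, and let $Y=g(X_{\mathcal A})+e$ with an independent error of any distribution. Suppose that $g$ is continuous, and unbounded in $x_k$ for a set of values of $X_B$ of positive probability.

For each such value and each $l$, there are $l$ intervals of $x_k$ and $l$ disjoint sets of responses such that each set has conditional probability at least $1/2$ given its interval. The conditional mean of the supremum in (3) is then at least $l/2$, so $\Lambda=\infty$. In particular, every active predictor of a polynomial regression has breakdown point one when the margins are known. This includes $Y=X_1X_2+e$ with symmetric predictors, where all marginal quantile correlations vanish.

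**Example 3 (Binary response).** In logistic or probit regression with i.i.d. normal predictors, (4) gives $\Lambda=2$ for every nonzero coefficient. With known margins the breakdown point is exactly $1/2$, whatever the size of the coefficient.

## 4. Discussion

Screening can tolerate far more contamination than exact selection, because it may keep a limited number of false signals. The gain requires looking across predictors within an observation, as Proposition 1 shows.

The results have several limits. They concern model (1), in which outliers are added independently of the clean observations. They do not cover an adversary who can delete clean observations. The converses assume i.i.d. predictors, and optimality is established for fixed sparsity. For a general regression, our procedure examines on the order of $p^s$ index sets to reach the breakdown point. Finally, weak normal signals are detected far in the tails and need very large samples. The tuning was chosen for the proofs, and we make no claim about performance at moderate sample sizes.

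## Appendix

**Proof of Lemma 1.** Design (a) is immediate for both versions.

For (b) and (d) we use Theorem 1 of [4] in the following form. If $W_1,\ldots,W_l$ are jointly normal vectors, each standard normal, whose joint covariance matrix has eigenvalues at most $\kappa$, then

$$\mathrm E\prod_jf_j(W_j)\le\prod_j\{\mathrm Ef_j^\kappa(W_j)\}^{1/\kappa}$$

for nonnegative measurable $f_j$. In (d), take $W_j$ to be the $t$ latent normal values of predictor $j$ in a block. This covers both versions. In (b), $\mathrm{cov}(\Omega X,X)$ is the identity, so $(\Omega X)_D$ is independent of $X_{D^c}$. Apply the inequality to its standardized coordinates.

In (c), split $D$ into $\kappa$ color classes. Given all predictors outside one class, the $U_j$ in that class are independent and uniform. Hölder's inequality across the classes gives (C1). ∎

**Lemma 2.** *Assume (C1) and (5). Fix nonnegative item weights that sum to one and give each predictor total weight at most $1/d$. Then the load of a clean block satisfies $P(T>\eta)\le\eta/m$.*

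**Proof.** Let $T^y$ be the load with $\xi_0$ replaced by a fixed label $y$. Then $P(T>\eta)\le\sum_yP(T^y>\eta)$, and the sum has at most $G$ terms.

Let $D$ contain each predictor independently with probability $1/r$. For an item $a=(k,B,z,v)$, the event $\{k\in D,\ B\cap D=\emptyset\}$ has probability $\pi_a\ge1/(3r)$. In the sum defining $T^y$, keep only the items for which this event occurs, and divide each term by $\pi_a$. The resulting sum $T^y_D$ has average $T^y$ over $D$.

Given $D$ and the predictors outside $D$, we can write

$$T_D^y=\sum_{k\in D}\{g_k(V_k)-\bar g_k\},$$

where $\bar g_k$ is the average of $g_k$ over the $m$ scores. The bounds on the weights give

$$0\le g_k\le\gamma:=3rm/d,\qquad\sum_k\bar g_k\le3r.$$

Let $0<\theta\le1/(\kappa\gamma)$. Since $\exp(u)\le1+u+u^2$ for $u\le1$, a uniform score $V$ satisfies

$$\mathrm E\exp[\kappa\theta\{g_k(V)-\bar g_k\}]\le\exp(\kappa^2\theta^2\gamma\bar g_k).$$

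Condition (C1) and Jensen's inequality over $D$ now give $\mathrm E\exp(\theta T^y)\le\exp(3r\kappa\gamma\theta^2)$. Taking $\theta=\eta/(6r\kappa\gamma)$, we obtain

$$P(T^y>\eta)\le\exp\Big(-\frac{d\eta^2}{36\kappa r^2m}\Big)\le\frac\eta{Gm}.\qquad∎$$

**Proof of Theorem 1.** *Termination.* In each round, $1+\hat w_a\ge0$ and

$$\sum_a\omega_a(1+\hat w_a)=1+\frac1{n_0}\sum_iT_i\mathbf 1(T_i\le\eta)\le1+\eta.$$

The surviving items therefore have total weight at most $(1+\eta)/(1+2\eta)$. Hence items of total weight at least $\eta/2$ are eliminated.

Consider the potential

$$\Psi=\inf_{\lambda>0}\Big\{\log\lambda+\frac1d\sum_k\log(1+N_k/\lambda)\Big\}.$$

Taking $\lambda=N$ shows that initially $\Psi\le1+\log N$. While more than $d$ of the $N_k$ are positive, we have $\Psi\ge0$, and differentiation shows that the infimum is attained at the $\lambda$ of step 2.

Suppose that a round reduces $N_k$ to $N_k'$. Evaluating the new potential at the old $\lambda$ shows that $\Psi$ falls by at least

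$$\frac1d\sum_k\log\frac{\lambda+N_k}{\lambda+N_k'}\ge\sum_k\frac{N_k-N_k'}{d(\lambda+N_k)}\ge\frac\eta2.$$

Since $J\eta/2>1+\log N$, the procedure stops after at most $J$ batches.

*Retention.* Write $P$ and $R$ also for the distributions of a block, so that $R\ge(1-\epsilon)^tP$. Let $E_z=\{(\xi_B,\xi_0)=z\}$. There are at most $G^r$ such events, and $\sum_zR(E_z)=1$. By (6), some item $a=(k,B,z,v)$ satisfies

$$(1-\epsilon)^tP(E_z\mid V_k=v)-R(E_z)\ge5\eta.$$

This item depends only on the pilot sample and the distributions.

Consider a round in which it is live, and condition on all earlier batches. The weights are then fixed, so Lemma 2 gives

$$\mathrm E_R\{S_a\mathbf 1(T\le\eta)\}\ge(1-\epsilon)^t\,mP(E_z,\,V_k=v,\,T\le\eta)-R(E_z)\ge4\eta.$$

The variables $1+S_{ai}\mathbf 1(T_i\le\eta)$ are i.i.d., lie in $[0,m]$, and have mean $\mu\ge1+4\eta$. The multiplicative Chernoff bound gives

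$$\Pr(\hat w_a\le2\eta)\le\exp\Big\{-\frac{n_0(\mu-1-2\eta)^2}{2m\mu}\Big\}\le\exp(-n_0\eta^2/m).$$

A union bound over the rounds completes the proof. ∎

**Remarks used below.** Under (C2), with the tuning in Theorem 2 or 3, the quantities $m$, $G$ and $1/\eta$ are bounded by powers of $\log\min(n,d)$. Hence (5) holds eventually, $J\le n^{1-c+o(1)}$, and $J\exp(-n_0\eta^2/m)\to0$. Also, $5G^r\eta=5/G\to0$. It therefore suffices to verify (6) with probability tending to one.

Refining the label partitions can only increase $\Lambda_{k,B}$, so we may ignore cut points contributed by outliers. The number of clean pilot observations tends to infinity in probability, regardless of $Q$.

Regard the clean pilot values as the start of an infinite i.i.d. sequence of copies of $Z=(X_B,Y)$. Let $\mathcal C_l$ be the product partition made by the first $l$ copies. Almost surely, these increasing partitions generate the Borel sets up to $P_Z$-null sets. Indeed, for each coordinate $W$ of $Z$ and each rational $y$, the union of the sets $\{W\le W_i\}$ over $W_i\le y$ almost surely differs from $\{W\le y\}$ by a null set.

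**Proof of Theorem 2.** (i) Put $\ell_I=P(U_k\in I\mid Z)/|I|$. By (3) and monotone convergence, there are finitely many intervals $I_i$ with $\mathrm E\max_i\ell_{I_i}>1/(1-\epsilon)$. Martingale convergence gives, almost surely,

$$\sum_{C\in\mathcal C_l}\max_iP(Z\in C\mid U_k\in I_i)=\mathrm E\max_i\mathrm E(\ell_{I_i}\mid\mathcal C_l)\longrightarrow\mathrm E\max_i\ell_{I_i}.$$

Each $I_i$ meets at most $m|I_i|+2$ score intervals. Thus

$$P(Z\in C\mid U_k\in I_i)\le\Big(1+\frac2{m|I_i|}\Big)\max_vP(Z\in C\mid V_k=v).$$

Since $m\to\infty$, (6) holds with probability tending to one.

(ii) Let $\psi(Z)$ be the supremum in (3), so that $\mathrm E\psi=\Lambda\le1/(1-\epsilon)$. Define $R$ by giving $Z$ the distribution $\psi P_Z/\Lambda$, and drawing the predictors outside $B$ from $F$, independently of each other and of $Z$.

The cover inequality gives $P^{(j)}\le\Lambda R$ for every $j\notin B$. Thus the same $R$ is a contamination of all $p-s+1$ distributions $P^{(j)}$. Under $R$ we have $\sum_j\Pr(j\in\hat{\mathcal A})\le d$, which proves (7). ∎

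**Proof of Theorem 3.** (i) For a dyadic interval $I$ of length $2^{-l}$ and $C\in\mathcal C_l$, write $P_{IC}=P(U_k\in I,Z\in C)$. Put

$$\Gamma_l=\inf_{\alpha,\nu}\max_{I,C}\frac{P_{IC}}{\alpha_I\nu_C},$$

where $\alpha$ and $\nu$ are positive probability vectors.

*Step 1: almost surely, $\sup_l\Gamma_l\ge\Gamma$.* Suppose that $\sup_l\Gamma_l<\lambda<\infty$. At each level there are vectors with $P_{IC}\le\lambda\alpha_I\nu_C$. Summing them gives such vectors at all coarser levels. A diagonal argument therefore yields one consistent family of probability vectors satisfying the inequality at every level.

The step functions $\varphi_l=\alpha_I/|I|$ and $\psi_l=\lambda\nu_C/P_Z(C)$ are nonnegative supermartingales under the two marginal distributions. They converge almost surely to finite limits $\varphi$ and $\psi$, with $\int\varphi\le1$ and $\mathrm E\psi\le\lambda$.

At level $l$, the likelihood ratio of the joint distribution to the product of its margins is at most $\varphi_l\psi_l$. Both factors converge on a product of two sets of full marginal measure. This product set also has probability one under the joint distribution.

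We now use the martingale form of the Lebesgue decomposition [7, Section 4.3]. It states that the limit of the likelihood ratios is the density of the absolutely continuous part, and that the singular part lives where their upper limit is infinite. Hence the joint distribution has a density bounded by $\varphi\psi$. Normalizing $\varphi$ gives a cover of mass at most $\lambda$, so $\Gamma\le\lambda$.

*Step 2: for the partition $\mathcal C_l$, $\liminf_{t\to\infty}\Lambda_{k,B}^{1/t}\ge\Gamma_l$.* Let $\mu$ range over probability arrays supported on $\{P_{IC}>0\}$, with margins $\mu'$ and $\mu''$. The function $\sum\mu_{IC}\log\{P_{IC}/(\alpha_I\nu_C)\}$ is linear in $\mu$ and convex in $(\alpha,\nu)$. The minimax theorem gives

$$\log\Gamma_l=\max_\mu\Big\{\sum_{I,C}\mu_{IC}\log P_{IC}+\mathrm{Ent}(\mu')+\mathrm{Ent}(\mu'')\Big\},\tag{10}$$

where $\mathrm{Ent}$ denotes Shannon entropy.

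Take $\mu$ with all $t\mu_{IC}$ integers. There are $t!/\prod_C(t\mu''_C)!$ sequences of cells with frequencies $\mu''$. For each, choose a sequence of dyadic intervals such that the joint frequencies are $\mu$. A clean block falls in these intervals and cells with probability $\prod P_{IC}^{t\mu_{IC}}$.

On this event, the ordering $V_k$ has at most $\prod_I(t\mu'_I)!$ possible values. Choose the most likely one. Since each ordering has unconditional probability $1/t!$,

$$\Lambda_{k,B}\ge\frac{t!}{\prod_C(t\mu''_C)!}\cdot\frac{t!}{\prod_I(t\mu'_I)!}\cdot\prod_{I,C}P_{IC}^{t\mu_{IC}}.$$

Let $\mu$ approach a maximizer in (10) as $t\to\infty$. Stirling's formula proves the claim.

By Step 1, almost surely some $l$ has $(1-\epsilon)\Gamma_l>1$. By Step 2, $(1-\epsilon)^t\Lambda_{k,B}\ge2$ for all large $t$, for that partition and all its refinements. Thus (6) holds with probability tending to one.

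(ii) Choose a cover with $\mathrm E\psi<1/(1-\epsilon)$. Define $R^{(j)}$ by giving $Z$ the distribution $\psi P_Z/\mathrm E\psi$, giving $F(X_j)$ the density $\varphi$, and giving the other predictors outside $B$ the distribution $F$, all independently. Then $R^{(j)}\ge(1-\epsilon)P^{(j)}$.

Under $R^{(j)}$, the ranks of the predictors outside $B$ are independent uniform permutations, independent of the sample of $Z$. The joint distribution of all ranks therefore does not depend on $j$, and (7) follows as before.

For the last assertion, note that $\varphi>0$ almost everywhere because $U_k$ is uniform. The map $x\mapsto F^{-1}(\int_0^{F(x)}\varphi)$ is therefore strictly increasing outside an $F$-null set. Applying it to predictor $j$ makes the contaminated distribution itself the same for all $j$. ∎

**Proof of Proposition 1.** Let $\mu$ be the distribution of $X_k$ and $\mu_y$ its conditional distribution given $Y=y$. The measures $(\mu-\mu_y)_+$ and $(\mu_y-\mu)_+$ have the same mass $\Delta(y)$, and $\mathrm E\Delta(Y)=\Delta$.

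Define a measure $P'$ of mass $\Delta$ as follows. Its response margin is $\Delta(y)P_Y(dy)$. Given $y$, draw $X_k$ from $(\mu-\mu_y)_+/\Delta(y)$ and every other predictor from $(\mu_y-\mu)_+/\Delta(y)$.

Then $R=(P+P')/(1+\Delta)\ge(1-\epsilon)P$. Under $R$, the pair $(X_k,Y)$ and every inactive pair $(X_j,Y)$ have the same distribution, namely $(\mu\vee\mu_y)(dx)\,P_Y(dy)/(1+\Delta)$. ∎

**Proof of Theorem 4.** For a bounded continuous density $g$ and $L>0$,

$$\int\sup_{|y|\le L}g(w-y)\,dw\ge1+2L\|g\|_\infty.\tag{11}$$

To see this, fix $w_0$. Take $y=-L$ for $w<w_0-L$, take $y=L$ for $w>w_0+L$, and take $y=w-w_0$ in between. This gives $1+2Lg(w_0)$. If $g$ is unimodal with mode $w_0$, these choices are optimal, so equality holds in (11).

(i) In both stages, $G$ and $1/\eta$ are bounded by powers of $\log n$, and $\log N=O(\log p)$. Both $d/m$ and $n/(m\log p)$ are at least $n^{c\delta/2}/2$. Hence (5) holds eventually, and the failure bound in Theorem 1 tends to zero. It remains to verify (6).

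For uniformity, consider any sequence of $(\beta,h,Q)$. We may pass to subsequences along which the at most $s$ nonzero coefficients converge and the subsets of them considered below do not change. Put $m'=n_*^{1-\delta}$ and $W=\beta^\top X+e$.

*Claim.* Let $B\subset\mathcal A\setminus\{k\}$, and suppose that $|\beta_k|q(m')\ge L$ for a fixed $L>0$. Let $g$ be the limiting density of $e+\sum_{j\notin B\cup\{k\}}\beta_jX_j$. Then

$$\Lambda_{k,B}\ge1+2L\|g\|_\infty-o_P(1).\tag{12}$$

To prove the claim, fix $|y|\le L$ and put $x=y/\beta_k$. Then $1-F(|x|)\ge1/m'$. Let $v$ be the score of $x$, and let $I$ be the interval of predictor values with that score.

Since $I$ has probability $1/m$ and $m'/m\to0$, eventually $1-F(|u|)\ge1/(2m')$ throughout $I$. Condition (9) then gives

$$\int_I\frac{du}{1+|u|}\le\frac{2m'}{cm}.$$

Thus $I$ has length $O\{(1+|x|)m'/m\}$. As $|\beta_k|(1+|x|)\le C_0+L$, we have $\beta_kX_k=y+o(1)$ uniformly on $\{V_k=v\}$.

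Translation is continuous in $L^1$. Hence the conditional distribution of $(X_B,W)$ given $V_k=v$ converges in total variation to a distribution $P_y$. Under $P_y$, the vector $X_B$ has its clean distribution, and $W$ has conditional density $g(w-y-\bar\beta_B^\top X_B)$, where $\bar\beta_B$ is the limit of $\beta_B$.

The clean density of $W$ is bounded below on each compact set, uniformly in $\beta$, and $F$ is strictly increasing. The mesh of the pilot partition of $(X_B,W)$ therefore tends to zero in probability on compact sets. Cell averages of integrable functions then converge in $L^1$ on compact sets. For any finite set of shifts $y_i\in[-L,L]$, it follows that

$$\Lambda_{k,B}\ge\sum_C\max_iP_{y_i}(C)-o(1)\ge\int\max_ig(w-y_i)\,dw-o_P(1).$$

The density $g$ is bounded and continuous because it is a convolution with $f$. Letting the shifts become dense and using (11) proves (12).

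*First stage.* Take $B=\emptyset$. The possible densities $g$ form a tight family, so $\|g\|_\infty\ge c_0$ for a constant $c_0>0$. Put

$$L_1=\frac{\epsilon}{c_0(1-\epsilon)},\qquad\mathcal S_0=\{j:|\beta_j|q(m')\ge L_1\}.$$

Since $(1-\epsilon)(1+2L_1c_0)=1+\epsilon$, the claim and Theorem 1 give $\Pr(\mathcal S_0\subset\mathcal S)\to1$.

*Second stage.* Condition on a first stage with $\mathcal S_0\subset\mathcal S$. For $k$ as in the theorem, take $B=\mathcal S_0\setminus\{k\}$. The coefficients outside $B\cup\{k\}$ are at most $L_1/q(m')\to0$ in absolute value, so $g=f$. The claim applies with $L=(1+\delta)\epsilon/\{2(1-\epsilon)\|f\|_\infty\}$ and gives

$$(1-\epsilon)\Lambda_{k,B}\ge1+\delta\epsilon-o_P(1).$$

Theorem 1 and a union bound over at most $s$ predictors prove (i).

(ii) Reveal $h$, $B$ and $\beta_B$ to the procedure. We may then replace $Y$ by the residual $W'=h^{-1}(Y)-\beta_B^\top X_B$. Under $P^{(j)}$, its conditional density is $f(w-\beta_kX_j)$.

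Put $q=q(n_*^{1+\delta})$ and $\pi_0=P(|X_1|>q)=2n_*^{-1-\delta}$. For every interval $I$ of length $2q$, the equality case of (11) gives

$$\int\sup_{x\in I}f(w-\beta_kx)\,dw=1+2|\beta_k|q\|f\|_\infty\le\frac{1-\delta\epsilon}{1-\epsilon}.\tag{13}$$

*Case 1: $n_*=d$.* Choose $M=\min(p-s+1,\lfloor d^{1+\delta/2}\rfloor)$ indices outside $B$, so that $M/d\to\infty$. Consider the measure with density $\max_jf(w-\beta_kx_j)$ relative to $P_X(dx)\,dw$, the maximum being over these indices.

Treat separately the indices with $|x_j|\le q$ and those with $|x_j|>q$. The mass of the measure is then at most the right side of (13) plus $M\pi_0$. Since $M\pi_0\to0$, the mass is eventually at most $1/(1-\epsilon)$. The normalized measure is thus a contamination of all $M$ distributions $P^{(j)}$. One of the $M$ indices is retained with probability at most $d/M\to0$.

*Case 2: $n_*=n/\log p$.* Let $K_j$ be the integer nearest to $X_j/(2q)$. Define $R^{(j)}$ by leaving $X$ clean and drawing $W'$ from the normalized integrand of (13), with $I$ the interval of predictor values corresponding to $K_j$. By (13), $R^{(j)}\ge(1-\epsilon)P^{(j)}$.

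For large $n$ we have $q\ge1$, and integrating (9) gives

$$P(|K_j|\ge v)\le\pi_0\Big\{\frac{1+q}{1+(2v-1)q}\Big\}^c\le\pi_0v^{-c},\qquad v=1,2,\ldots.$$

Given $K_j\ne0$, the variable $\log|K_j|$ therefore has bounded mean. Comparison with the distribution proportional to $v^{-2}$ shows that the entropy of $K_j$ given $K_j\ne0$ is bounded. Hence $\mathrm{Ent}(K_j)=O\{\pi_0\log(1/\pi_0)\}$.

Let $j$ be uniform on $M=p-s+1$ indices outside $B$. It is independent of the predictors, and the residuals depend on it only through the $n$ values of $K_j$. The mutual information between $j$ and the data is therefore at most $n\,\mathrm{Ent}(K_j)$. Fano's inequality for lists of size $d$ gives

$$\Pr(j\in\hat{\mathcal A})\le\frac{n\,\mathrm{Ent}(K_j)+\log2}{\log(M/d)}=\frac{O(n_*^{-\delta}\log n\,\log p)+\log2}{\log(M/d)}.$$

This tends to zero because $n_*\ge n^c$, $p/d\to\infty$ and $\log p\le\log n+\log(p/d)$. Some fixed $j$ does no better than the average. ∎
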